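# Policy Teaching with Large Action Spaces: The Cost of Sparse Environment Poisoning Is Doubly Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many states an attacker must poison to force a policy on a reinforcement learning agent that optimizes over a restricted policy class. For the cheapest target, this number is governed by the best-case teaching dimension of the class. With two actions and VC dimension $d$, its worst case was recently shown to be $\Theta(d^2)$. With a general action set $A$ and Natarajan dimension $d$, known results give $O(d^2\log^2|A|)$.

We determine the dependence on the number of actions: for every fixed $d$ it is $\Theta(\log\log|A|)$. We also prove the bound $O(d^2(\log\log|A|)^2)$ for all $d$. Neither upper bound depends on the number of states. The lower bound already holds at Daniely–Shalev-Shwartz (DS) dimension one, and for every non-clashing teacher. Thus, unlike in the binary case, learnability does not imply teachability. Finally, we show that the DS dimension is $O(d\log\log|A|)$, and we reduce the classical factor $\log|A|$ in the sample complexity of realizable multiclass learning to $\log\log|A|$.

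## 1 Introduction

In an environment poisoning attack, an adversary edits the rewards and transitions of a Markov decision process so that a reinforcement learning (RL) agent adopts a target policy. Rakhsha et al. (2020) formulated this problem, bounded its cost, and pointed out that it is a form of machine teaching. Their agent optimizes over all deterministic policies, and their attacks may modify every state. They left large environments as an open direction.

In a large environment, an attacker can reach only a few states. The agent, in turn, searches a restricted class of policies, so an edit at one state can change its behavior at many others. We ask whether this generalization, which makes a class learnable, also lets a few poisoned states dictate an entire policy.

In machine teaching, this is the question of Simon and Zilles (2015) on the relation between teaching and learning complexity. It is now settled for two actions. We address general action spaces.

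### 1.1 Overview of our Results and Contributions

Throughout, $d$ is the Natarajan dimension of the policy class, and
$$\lambda=1+\lceil\log_2\log_2|A|\rceil .$$

**Attacks on few states.** In every ergodic environment, some policy of the class can be forced, with any margin, by poisoning
$$\min\{O(d^2\lambda^2),\ C_d\,\lambda\}$$
states, where $C_d$ depends only on $d$ (Theorem 1 and Corollary 1). The best earlier bound we know that is independent of the number of states is $O(d^2\log^2|A|)$. It follows from Hu et al. (2017) and the graph-dimension bound of Ben-David et al. (1995). Our dependence on $|A|$ is exponentially smaller.

**Learnable classes that resist teaching.** We construct classes of Natarajan and DS dimension $d$ in which every target requires $\Omega(d\lambda)$ poisoned states, even if rewards and transitions are poisoned jointly (Theorem 2). This matches the upper bound for each fixed $d$. The DS dimension characterizes multiclass learnability (Brukhim et al., 2022). The case $d=1$ shows that no function of it bounds the recursive or the non-clashing teaching dimension.

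**Learning from random demonstrations.** Every class has DS dimension at most $(4\lambda+6)d$. Every target can be learned to expected error $\alpha$ from $O(d(\lambda+\log(1/\alpha))/\alpha)$ random demonstrations (Theorem 3). The classical bounds in terms of $d$ carry a factor $\log|A|$ (Natarajan, 1989; Ben-David et al., 1995; Daniely et al., 2015).

Our teaching bounds are tight in $|A|$ for fixed $d$. By the binary lower bounds cited below, they are also tight in $d$ for fixed $|A|$. We do not determine the joint dependence.

### 1.2 Additional Related Work

**Poisoning attacks against RL.** Later work treats unknown environments (Rakhsha et al., 2021), bounded rewards (Rangi et al., 2022), and linear MDPs (Aguilar Escamilla et al., 2026). It measures the magnitude or frequency of perturbations. We count the states that the attacker must control.

**Teaching with two actions.** Teaching sets go back to Goldman and Kearns (1995), recursive teaching to Zilles et al. (2011), and non-clashing teaching to Kirkpatrick et al. (2019). Hu et al. (2017) proved the $O(d^2)$ bound, building on Kuhlmann (1999), Moran et al. (2015), and Chen et al. (2016). We reuse their smallest-restriction argument and their idea of counting patterns. Three recent preprints refute the conjectured linear bound (arXiv:2612.20212, 2612.21318, 2612.23478), and the first two give the order $d^2$. Zhou et al. (2026) give refined bounds in terms of Littlestone dimension. Our proofs do not use these 2026 results.

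**Multiclass dimensions.** Brukhim et al. (2022) construct pseudo-cubes of Natarajan dimension one and arbitrarily large DS dimension. Those classes are hard to teach, but also hard to learn. A doubly logarithmic bound for the related flag-no-square complexes appears in Constantinescu et al. (2019). Pabbaraju (2024) separates multiclass learnability from sample compression using labels private to a single hypothesis. Such a label teaches that hypothesis with one example, so a separation for teaching needs a different construction.

## 2 Environment and RL Agent

### 2.1 Environment, Policy Class, and Optimality Criteria

The environment is a finite MDP $M=(S,A,R,P,\gamma)$ with $|A|\ge2$ and a fixed initial distribution. A policy is a map $\pi:S\to A$. Its state distribution $\mu^\pi$ is the normalized discounted occupancy if $\gamma<1$, and the stationary distribution if $\gamma=1$. Following Rakhsha et al. (2020), we assume ergodicity, so that $\mu^\pi(s)>0$ always, and we use the score
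$$\rho(\pi,M)=\sum_s\mu^\pi(s)R(s,\pi(s)).$$
The *neutral* MDP has zero rewards, uniform transitions, and a uniform initial distribution.

Let $\Pi\subseteq A^S$ be a nonempty policy class, and let $\Pi|_Z$ denote its restriction to $Z\subseteq S$.

- The *Natarajan dimension* is the largest $|Z|$ such that $\Pi|_Z$ contains a product $\prod_{s\in Z}\{a_s,b_s\}$ with all $a_s\ne b_s$.
- A *pseudo-cube* on $Z$ is a nonempty set $Q\subseteq A^Z$ such that, for every $z\in Q$ and $s\in Z$, some member of $Q$ differs from $z$ exactly at $s$.
- The *DS dimension* is the largest $|Z|$ such that $\Pi|_Z$ contains a pseudo-cube (Daniely and Shalev-Shwartz, 2014).

The Natarajan dimension is at most the DS dimension. For two actions, both equal the VC dimension. We use one external result.

**Lemma 1** (Haussler and Long, 1995). *A class on $n$ states that uses at most $K$ actions at each state and has Natarajan dimension at most $d$ has size at most*
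$$\sum_{i\le d}\binom ni\binom K2^i\le K^{2d}\sum_{i\le d}\binom ni .$$

### 2.2 RL Agent

Given an MDP, the agent selects a policy of maximum score in $\Pi$. Unless stated otherwise, it may break ties arbitrarily. Section 6 considers an agent that learns from demonstrations instead.

## 3 Attack Model and Problem Formulation

The attacker knows $\Pi$ and the original MDP $\overline M$, and replaces $\overline M$ by an ergodic MDP $\widehat M$.

**Goal of the attack.** For a target $\pi_\dagger\in\Pi$ and a margin $\epsilon>0$, the attack succeeds if
$$\rho(\pi_\dagger,\widehat M)\ge\rho(\pi,\widehat M)+\epsilon\qquad\text{for all }\pi\in\Pi\setminus\{\pi_\dagger\}.$$

**Cost of the attack.** The *footprint* is the number of states at which any reward or transition probability is changed. For attacks on rewards alone, we also consider the cost $\|\widehat R-\overline R\|_1$ of Rakhsha et al. (2020).

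A *sample* $p$ is a restriction of some policy in $\Pi$ to a set of states. We view it as a set of state-action pairs. Its *cell* $\Pi[p]$ consists of the policies that extend it. Define
$$\mathrm{TD}(\pi,\Pi)=\min\{|p|:\Pi[p]=\{\pi\}\},\qquad \tau(\Pi)=\min_{\pi\in\Pi}\mathrm{TD}(\pi,\Pi).$$
The recursive teaching dimension is the maximum of $\tau$ over nonempty subclasses. Since our dimensions cannot increase in a subclass, all upper bounds below apply to it too. We repeatedly use
$$\tau(\Pi)\le |q|+\tau(\Pi[q])\quad\text{for every sample }q.\tag{1}$$

**Lemma 2.** *In every ergodic MDP and for every $\epsilon>0$, the target $\pi_\dagger$ can be forced with footprint $\mathrm{TD}(\pi_\dagger,\Pi)$ by lowering only rewards of non-target actions. In the neutral MDP, no joint attack on rewards and transitions has a smaller footprint.*

The proof is in Appendix D. A particular target can require every state even when $d=1$: consider the all-zero policy together with all policies that play action one at exactly one state. Bounds in terms of dimension must therefore concern the cheapest target, or an agent with a fixed tie-breaking order. Corollary 1 covers both.

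## 4 Attacks with a Small Footprint

### 4.1 Small Footprints: Key Ideas

For a sample $z$ and a state $w$, let
$$A_w(z)=\{\pi(w):\pi\in\Pi[z]\}.$$
We say that $z$ *forces* $w$ if $|A_w(z)|=1$. The next lemma is a form of the exchange argument of Hu et al. (2017).

**Lemma 3.** *Suppose $\tau(\Pi)>k$, and let $p$ have the smallest cell among samples of size at most $k$. Then $|p|=k$. Moreover, if $p\cup z$ is a sample, then $z$ forces at most $|z|$ states of $p$.*

*Proof.* Every sample of size less than $k$ has at least two policies in its cell. Adding a state on which they disagree strictly shrinks the cell. Hence no such sample has a cell contained in $\Pi[p]$, and in particular $|p|=k$.

Suppose $z$ forces $|z|+1$ states of $p$. It forces them to their actions in $p$, because $p\cup z$ is a sample. Delete these states from $p$ and add $z$. The result has size less than $k$, and its cell is contained in $\Pi[p]$, a contradiction. ∎

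With two actions, a state that is not forced offers the same two alternatives for every $z$, and this produces shattering. With many actions, the alternatives can depend on $z$, and that argument fails.

We handle this by drawing $z$ in rounds. Each round narrows the available actions at $w$, unless a complexity measure of the class has dropped. The distribution of $z$ does not depend on $w$. If no drop occurs, a short sample therefore forces many states of $p$ at once, contradicting Lemma 3.

### 4.2 Small Footprints: Theoretical Analysis

**Theorem 1.** *Let $\Pi$ have Natarajan dimension at most $d$, where $d\ge1$. Then:*

*(a) $\tau(\Pi)\le Cd^2\lambda^2$ for an absolute constant $C$;*

*(b) $\tau(\Pi)\le C_d\,\lambda$, where $C_d=2^{O(d^2)}$;*

*(c) $\tau(\Pi)\le2d\lambda+d\log_2(2en/d)$ for every $n\ge\max\{|S|,d\}$.*

*Proof sketch.* For (a), we use one potential for each alphabet size $2,4,16,256,\dots$. Each has range $O(d)$. Unless a potential drops by a constant, a round of $O(d)$ states reduces $K$ available actions to $\sqrt K$ with sufficient probability. Thus $O(d\lambda)$ states buy one drop, and there are $O(d\lambda)$ drops.

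For (b), we use only $d$ potentials. The $i$-th measures how difficult it is to avoid $i$-dimensional products by discarding samples. A number of states depending only on $d$ reduces one of these potentials to its square root.

For (c), we repeatedly choose a state with the most available actions and fix its rarest action. The full proofs are in Appendix B. ∎

For learnable classes, there is also a bound that does not involve the number of actions.

**Proposition 1.** *If $\Pi$ has DS dimension $D\ge1$, some sample of size $D$ has a cell with at most $|S|^D$ policies. Consequently, for fixed $D$,*
$$\tau(\Pi)=O\big(\log\log(4+\min\{|S|,|A|\})\big).$$

## 5 Policy Classes That Resist Attacks

### 5.1 Resistant Classes: Key Ideas and Construction

Write $\Delta(\pi,\pi')$ for the set of states on which two policies differ. We want every policy to have many rivals whose difference sets are pairwise disjoint. An attacker in the neutral MDP must then poison one state per rival.

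We add one rival at a time. Copies of the current class are placed at the vertices of a graph without short cycles, following the pattern of the replacement product (see Reingold et al., 2002). Distant copies display a fresh action that names a vertex. This is a coarser version of the private labels of Daniely et al. (2015).

Let $\Pi_1$ consist of two policies on one state. Suppose $\Pi_t$ is defined on $S_t$ and has $N$ policies, where $N$ is a power of two. Identify these policies with the elements of the field $\mathbb F_N$.

Define a bipartite graph on $V=\{0,1\}\times\mathbb F_N^2$ by
$$(0,\alpha,\beta)\sim(1,\alpha',\beta')\iff\beta+\beta'=\alpha\alpha',$$
and give this edge the *color* $\alpha+\alpha'\in\Pi_t$. The graph has two properties.

- **(G1)** Every vertex lies on exactly one edge of each color. Indeed, the color determines $\alpha'$, and then $\beta'$.
- **(G2)** Distinct vertices have at most one common neighbor, and adjacent vertices have none. The second claim holds by bipartiteness. For the first, a common neighbor of two vertices on the same side satisfies $\beta_1-\beta_2=(\alpha_1-\alpha_2)\alpha'$, which has at most one solution.

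Introduce a fresh action $\langle u\rangle$ for each $u\in V$, and let $S_{t+1}=V\times S_t$. The class $\Pi_{t+1}$ has one policy for each $u\in V$ and $c\in\Pi_t$:
$$
\pi_{u,c}(v,x)=
\begin{cases}
c(x)&\text{if }v=u,\\
e(x)&\text{if }uv\text{ is an edge of color }e,\\
\langle u\rangle&\text{otherwise.}
\end{cases}\tag{2}
$$
Since $|V|=2N^2>N+1$, the action $\langle u\rangle$ does occur in $\pi_{u,c}$. The policy therefore determines $u$, and then $c$. Hence $|\Pi_{t+1}|=2N^3$, again a power of two.

### 5.2 Resistant Classes: Theoretical Analysis

A *non-clashing teacher* assigns a set of states $T(\pi)$ to each policy so that any two distinct policies $\pi,\pi'$ differ on $T(\pi)\cup T(\pi')$.

**Theorem 2.** *Let $d\ge1$, $|A|\ge2$, and $t=\lfloor\log_3(1+2\log_2|A|)\rfloor$. There is a class $\Pi\subseteq A^S$ with $|S|\le d|A|$ such that:*

*(a) its Natarajan and DS dimensions both equal $d$;*

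*(b) there are involutions $\iota_1,\dots,\iota_{dt}$ of $\Pi$ such that, for every $\pi$, the sets $\Delta(\pi,\iota_j\pi)$ are nonempty and pairwise disjoint;*

*(c) every policy has $\mathrm{TD}(\pi,\Pi)\ge dt$, and every non-clashing teacher uses at least $dt/2$ states on average over $\Pi$.*

*Proof sketch.* The old rivals of $\pi_{u,c}$ change only the copy at $u$. The new rival moves $u$ along the edge of color $c$, which leaves that copy unchanged. Property (G2) prevents the action pairs at any two states from forming a cycle, so the DS dimension stays one. We then take a product of $d$ copies. The full proof is in Appendix C. ∎

**Corollary 1.** *Fix $d\ge1$. As $|A|\to\infty$, the worst case of each quantity below, over all state sets and all classes of Natarajan dimension at most $d$, is $\Theta(\log\log|A|)$:*

1. *the footprint needed to force the cheapest target, maximized over ergodic MDPs and margins;*
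2. *the $\ell_1$ cost of forcing the cheapest target by reward poisoning in the neutral MDP, divided by $\epsilon|S|$;*
3. *the footprint needed to make the agent select the hardest target in the neutral MDP, when no margin is required and ties are broken by the best fixed order on $\Pi$.*

*The same holds with DS dimension in place of Natarajan dimension.*

## 6 Teaching by Random Demonstrations

Suppose now that the agent observes pairs $(s,\pi_\dagger(s))$, where the states are drawn independently from an unknown distribution. It may output a policy outside $\Pi$. Its *error* is the probability of disagreeing with $\pi_\dagger$ on a fresh state. This is realizable multiclass learning.

**Theorem 3.** *Let $\Pi$ have Natarajan dimension $d\ge1$.*

*(a) The DS dimension of $\Pi$ is at most $(4\lambda+6)d$.*

*(b) For every $n\ge d$, there is an agent that uses $n-1$ demonstrations and, for every target in $\Pi$ and every state distribution, has expected error at most*
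$$\frac{2d\lambda+d\log_2(2en/d)}{n}.$$

The proof is in Appendix D. The choice of agent matters, since an arbitrary consistent learner can need $\Omega(\log|A|)$ examples even at $d=1$ (Daniely et al., 2015).

## 7 Conclusion and Future Work

For policy classes of bounded dimension, the worst-case number of states needed to force the cheapest target grows as $\log\log|A|$. This growth occurs already at DS dimension one. The link between learning and teaching known for two actions therefore fails for general action spaces, but only by a doubly logarithmic factor.

Two questions remain. When $d$ and $|A|$ both grow, the worst case of $\tau$ lies between $\Omega(d^2+d\lambda)$ and $O(d^2\lambda^2)$. We also do not know whether the factor $\lambda$ in Theorem 3 is optimal.

## Appendix A. List of Appendices

- Appendix B proves Theorem 1 and Proposition 1 (Section 4).
- Appendix C proves Theorem 2 (Section 5).
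- Appendix D proves Lemma 2, Corollary 1, and Theorem 3 (Sections 3, 5, and 6).

## Appendix B. Proofs for the Upper Bounds (Section 4)

In B.1 and B.2, random samples are drawn from within a cell $\Pi[p]$. The sets $A_w(\cdot)$ always refer to $\Pi$ itself, without conditioning on $p$.

### B.1 Proof of Theorem 1(a)

**The potentials.** Let $K_\ell=2^{2^\ell}$, so that $K_{\lambda-1}\ge|A|$. An *$\ell$-grid* of $\Pi$ is a pair $(Z,F)$ with $\emptyset\ne F\subseteq\Pi|_Z$, such that $F$ uses at most $K_\ell$ actions at each state. Define
$$\Phi_\ell(\Pi)=\max_{(Z,F)}\Big(\log_{K_\ell}|F|-\frac{|Z|}4\Big).$$
This quantity cannot increase in a subclass. The grid with $Z=\emptyset$ shows that it is nonnegative.

By Lemma 1, every $\ell$-grid satisfies
$$|F|\le K_\ell^{2d}\sum_{i\le d}\binom{|Z|}{i}\le K_\ell^{2d}\,16^d\Big(\frac{17}{16}\Big)^{|Z|}\le K_\ell^{\,6d+|Z|/8}.$$
Hence $\Phi_\ell\le6d$, and every maximizing grid has $|Z|\le48d$. A maximizing grid also contains no state on which the class is constant, since deleting that state would increase its value.

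Set
$$c_0=\prod_{\ell\ge0}\big(1-K_\ell^{-1/8}\big)>0,\qquad k=\lfloor48d\lambda/c_0\rfloor+1 .$$

**Lemma 4.** *If $\tau(\Pi)>k$, there are a sample $q$ with $|q|\le2k$ and an index $0\le\ell<\lambda$ such that $\Phi_\ell(\Pi[q])<\Phi_\ell(\Pi)-1/8$.*

*Proof.* Suppose not, and take $p$ from Lemma 3. For $\ell=\lambda-1,\dots,0$, draw a sample $z_\ell$ as follows. Let $z_{>\ell}$ be the union of the earlier draws. Choose a maximizing $\ell$-grid $(Z,F)$ of $\Pi[p\cup z_{>\ell}]$, and draw $z_\ell$ uniformly from $F$.

Let $z$ be the union of all draws. Then $p\cup z$ is a sample and $|z|\le48d\lambda\le k$. In particular, our supposition applies to every cell used in this process.

Fix a state $w$ of $p$. Condition on a history with $|A_w(z_{>\ell})|\le K_\ell$, and let $(Z,F)$ be the next grid. The current cell is constant at $w$, so $w\notin Z$. Consider
$$F'=\{f\cup\{(w,a)\}:f\in F,\ a\in A_w(z_{>\ell}\cup f)\}.$$
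All its actions at $w$ lie in $A_w(z_{>\ell})$. Thus $(Z\cup\{w\},F')$ is an $\ell$-grid of $\Pi$, and
$$\log_{K_\ell}|F'|-\frac{|Z|+1}{4}\le\Phi_\ell(\Pi)\le\log_{K_\ell}|F|-\frac{|Z|}{4}+\frac18 .$$
It follows that
$$\mathbb E\,|A_w(z_{>\ell}\cup z_\ell)|=\frac{|F'|}{|F|}\le K_\ell^{3/8}.$$
By Markov's inequality, $|A_w(z_{>\ell}\cup z_\ell)|\le\sqrt{K_\ell}$ with conditional probability at least $1-K_\ell^{-1/8}$.

Initially $|A_w(\emptyset)|\le K_{\lambda-1}$. Also $\sqrt{K_\ell}=K_{\ell-1}$ for $\ell\ge1$, and $\sqrt{K_0}<2$. Therefore $z$ forces $w$ with probability at least $c_0$.

The expected number of states of $p$ forced by $z$ is thus at least $c_0k>48d\lambda$. This contradicts Lemma 3. ∎

Apply Lemma 4 repeatedly, passing to the new cell each time, until $\tau\le k$. The sum $\sum_{\ell<\lambda}\Phi_\ell$ lies in $[0,6d\lambda]$ and drops by more than $1/8$ at each application. So there are at most $48d\lambda$ applications. By (1),
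$$\tau(\Pi)\le96d\lambda k+k=O(d^2\lambda^2).\qquad∎$$

### B.2 Proof of Theorem 1(b)

We use induction on the Natarajan dimension. A class of dimension zero is a singleton and has $\tau=0$. Assume that $\Pi$ has dimension exactly $d\ge1$, and set
$$r=6(2^d+1),\quad j_1=1,\quad j_{i+1}=rj_i+1,\quad J=r\sum_{i=1}^dj_i,\quad k=2^dJ+1 .$$
These numbers depend only on $d$, and $k=2^{O(d^2)}$.

**The potentials.** A family of samples *contains an $i$-box* if there are $i$ distinct states, with two distinct actions at each, such that each of the $2^i$ resulting assignments is contained in some member of the family. Otherwise the family is *$i$-free*. For $1\le i\le d+1$, define
$$\frac1{\kappa_i(\Pi)}=\min_\nu\ \max_{\mathcal B\ i\text{-free}}\nu(\mathcal B),$$
where $\nu$ ranges over distributions on samples of $\Pi$ of size at most $j_i$. The minimum is attained by compactness, and $\kappa_i$ cannot increase in a subclass.

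Write $\kappa_i=\kappa_i(\Pi)$. We have
$$\exp(2^{-d})\le\kappa_i\le|A|^{j_i}\quad(i\le d),\qquad \kappa_{d+1}=1,\qquad |A_w(\emptyset)|\le\kappa_1\quad(w\in S).\tag{3}$$
These four claims are verified as follows.

- Take $\nu$ uniform on the $2^i$ assignments of an $i$-box. An $i$-free family misses one, so $\kappa_i\ge(1-2^{-i})^{-1}\ge\exp(2^{-d})$.
- The samples extended by a fixed $h\in A^S$ form an $i$-free family. A uniformly random $h$ extends each sample of size at most $j_i$ with probability at least $|A|^{-j_i}$.
- The family of all samples is $(d+1)$-free.
- Take $\nu$ uniform on the samples $\{(w,a)\}$. A $1$-free family contains at most one of them.

**Lemma 5.** *If $\tau(\Pi)>k$, there are a sample $q$ with $|q|\le2k$ and an index $i\le d$ such that $\kappa_i(\Pi[q])<\sqrt{\kappa_i}$.*

*Proof.* Suppose not, and take $p$ from Lemma 3. We run rounds $i=1,\dots,d$, each consisting of $r$ draws. The current cell is that of $p$ together with all earlier draws. In round $i$, each draw uses a distribution attaining $\kappa_i$ for the current cell.

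Let $z_i$ be the union of the draws of round $i$. Define $z_{<i}$ and $z_{\le i}$ accordingly, and put $z=z_{\le d}$. Then $|z_i|\le rj_i$, $|z|\le J\le k$, and $p\cup z$ is a sample.

We first show that, given any history before round $i$, every $i$-free family $\mathcal B$ satisfies
$$\Pr[z_i\in\mathcal B]\le\kappa_i^{-r/2}.\tag{4}$$
The family $\mathcal B^\downarrow$ of all subsets of members of $\mathcal B$ is also $i$-free. If $z_i\in\mathcal B$, all $r$ draws of the round lie in $\mathcal B^\downarrow$. By our supposition, each does so with conditional probability at most $\kappa_i^{-1/2}$. This proves (4).

Fix a state $w$ of $p$, and let $E_i$ be the event $|A_w(z_{<i})|<2\kappa_i$. By (3), $E_1$ always holds, and $E_{d+1}$ says that $z$ forces $w$.

Condition on a history before round $i$ that satisfies $E_i$. Let $\eta$ be the conditional probability that $E_{i+1}$ fails. We claim that $\eta\le1/2$, and we may assume $\eta>0$. On failure,
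$$2\le2\kappa_{i+1}\le|A_w(z_{\le i})|\le|A_w(z_{<i})|<2\kappa_i.\tag{5}$$
In particular, $w$ is then not a state of $z_i$.

Draw $z_i$ conditioned on failure, and then draw $a$ uniformly from $A_w(z_{\le i})$. The set $z_i\cup\{(w,a)\}$ is a sample of $\Pi$ of size at most $j_{i+1}$. By the definition of $\kappa_{i+1}$, some $(i+1)$-free family $\mathcal B$ contains it with probability at least $1/\kappa_{i+1}$.

By (5), the values of $z_i$ for which at most one choice of $a$ gives a member of $\mathcal B$ contribute at most $1/(2\kappa_{i+1})$ to this probability. Now remove the conditioning on failure. With probability at least $\eta/(2\kappa_{i+1})\ge\eta/(2\kappa_i)$, the sample $z_i$ belongs to
$$\mathcal B_{a,b}=\{y:\ w\notin\operatorname{dom}y,\ \ y\cup\{(w,a)\}\in\mathcal B,\ \ y\cup\{(w,b)\}\in\mathcal B\}$$
for some distinct $a,b\in A_w(z_{<i})$.

Each $\mathcal B_{a,b}$ is $i$-free, because an $i$-box in it would extend by $w$ to an $(i+1)$-box in $\mathcal B$. There are at most $2\kappa_i^2$ pairs $\{a,b\}$. A union bound with (4), followed by (3), gives
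$$\eta\le4\kappa_i^{3-r/2}=4\kappa_i^{-3\cdot2^d}\le4e^{-3}<\tfrac12 .$$

Therefore $z$ forces each state of $p$ with probability at least $2^{-d}$. The expected number of forced states is at least $2^{-d}k>J$, contradicting Lemma 3. ∎

Apply Lemma 5 repeatedly, until $\tau\le k$ or the dimension of the cell is less than $d$. While the dimension equals $d$, (3) gives
$$-d\le\log_2\ln\kappa_i\le\log_2j_d+\lambda\qquad(i\le d).$$
None of these $d$ quantities increases, and each application lowers one of them by more than one. So there are at most $d(d+\log_2j_d+\lambda)+1$ applications.

Each application uses at most $2k$ states, for a total of $2^{O(d^2)}\lambda$. Inequality (1) and the induction hypothesis complete the proof. ∎

### B.3 Proof of Theorem 1(c)

For the current cell $\Pi'$, put
$$u=\log_2|\Pi'|-d\log_2(en/d).$$
Let $K$ be the largest number of actions that $\Pi'$ uses at one state. Lemma 1 and the bound $\sum_{i\le d}\binom ni\le(en/d)^d$ give $u\le2d\log_2K$. In particular, initially $u\le d\,2^\lambda$.

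While $u>d$, take a state with $K$ actions and fix the one used by the fewest policies of $\Pi'$. This lowers $u$ by at least $\log_2K\ge u/(2d)$. Since $(1-1/(2d))^{2d\lambda}\le e^{-\lambda}$, we reach $u\le d$ within $2d\lambda$ steps.

At that point $\log_2|\Pi'|\le d\log_2(2en/d)$. Each further step fixes the rarest action at a nonconstant state, which at least halves the cell. At most $d\log_2(2en/d)$ such steps leave one policy. ∎

### B.4 Proof of Proposition 1

We first show that
$$|\Pi|\le\sum_{|I|=D}\big|\Pi|_I\big|.\tag{6}$$
The linear-algebraic view of the DS dimension behind this inequality is due to Hanneke et al. (2026). We include the argument.

For $f:\Pi\to\mathbb R$ and $I\subseteq S$, define the marginal $f_I(z)=\sum_{\pi:\pi|_I=z}f(\pi)$. If (6) fails, counting dimensions gives a nonzero $f$ whose marginals vanish on all sets of size $D$, and hence on all smaller sets.

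Choose an inclusion-minimal $Z$ with $f_Z\ne0$. Then $|Z|>D$. For every $z$ in the support of $f_Z$ and every $s\in Z$, the marginal on $Z\setminus\{s\}$ vanishes. So another member of the support differs from $z$ exactly at $s$. The support is therefore a pseudo-cube, a contradiction.

By (6), some set $I$ of size $D$ has at least $|\Pi|/|S|^D$ patterns. One of their cells has at most $|S|^D$ policies, and so uses at most $|S|^D$ actions at each state.

Renaming actions separately at each state changes neither $\tau$ nor the dimensions. Applying Theorem 1(b) to this cell, together with (1), gives the bound in terms of $|S|$. Applying it directly to $\Pi$ gives the bound in terms of $|A|$. ∎

## Appendix C. Proofs for the Lower Bound (Section 5)

**Lemma 6.** *The class $\Pi_t$ has $N_t=2^{(3^t-1)/2}$ policies, at most $N_t$ states, and at most $N_t$ actions.*

*Proof.* We have $N_1=2$ and $N_{t+1}=2N_t^3$, which gives the formula. Inductively, $\Pi_{t+1}$ has $2N_t^2|S_t|\le N_{t+1}$ states and at most $N_t+2N_t^2\le N_{t+1}$ actions. ∎

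**Lemma 7.** *There are involutions $\iota_1,\dots,\iota_t$ of $\Pi_t$ such that, for every $\pi$, the sets $\Delta(\pi,\iota_j\pi)$ are nonempty and pairwise disjoint.*

*Proof.* For $t=1$, exchange the two policies. For the inductive step and $j\le t$, put $\iota_j\pi_{u,c}=\pi_{u,\iota_jc}$. By (2), its difference set is $\{u\}\times\Delta(c,\iota_jc)$. These $t$ sets are nonempty and pairwise disjoint.

Put $\iota_{t+1}\pi_{u,c}=\pi_{u',c}$, where $uu'$ is the edge of color $c$ at $u$. By (G1), this is an involution without fixed points. For every $x\in S_t$,
$$\pi_{u',c}(u,x)=c(x)=\pi_{u,c}(u,x).$$
Its difference set therefore avoids $\{u\}\times S_t$, and is disjoint from the others. ∎

For distinct states $w,w'$, define the *pair graph* of a class to be the simple bipartite graph with an edge from the left vertex $\pi(w)$ to the right vertex $\pi(w')$ for each policy $\pi$.

**Lemma 8.** *Every pair graph of $\Pi_t$ is a forest. Consequently, $\Pi_t$ has DS dimension one.*

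*Proof.* The first claim is vacuous for $t=1$. Consider distinct states $w=(v,x)$ and $w'=(v',x')$ of $\Pi_{t+1}$. Call the actions of $\Pi_t$ *old*.

If $v=v'$, the pair graph consists of the pair graph of $\Pi_t$ at $x,x'$ and isolated edges $(\langle u\rangle,\langle u\rangle)$. It is a forest by induction.

Now let $v\ne v'$. For $u\notin\{v,v'\}$, all policies $\pi_{u,c}$ give the same edge. Unless $u$ is a common neighbor of $v$ and $v'$, this edge has an endpoint $\langle u\rangle$ that lies on no other edge. Such edges are in no cycle, and we discard them. There are two cases.

*The vertices $v,v'$ are joined by an edge of color $e$.* They have no common neighbor, by (G2). The remaining edges come from $u=v$ and $u=v'$, and are
$$(c(x),e(x'))\quad\text{and}\quad(e(x),c(x')),\qquad c\in\Pi_t .$$
Only the left vertex $e(x)$ and the right vertex $e(x')$ can have degree greater than one. So there is no cycle.

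*The vertices $v,v'$ are not adjacent.* The edges from $u=v$ and $u=v'$ are
$$(c(x),\langle v\rangle)\quad\text{and}\quad(\langle v'\rangle,c(x')),\qquad c\in\Pi_t .$$
They form two vertex-disjoint stars: the first has its old actions on the left, and the second has them on the right. By (G2), at most one further edge remains. It comes from a common neighbor and joins an old left action to an old right action. It connects the two stars and creates no cycle.

Finally, project a pseudo-cube on at least two states onto two of them. This gives a nonempty subgraph of a pair graph with minimum degree at least two, which contains a cycle. Hence the DS dimension is at most one. It equals one because $|\Pi_t|\ge2$. ∎

**Proof of Theorem 2.** The choice of $t$ gives $t\ge1$ and $N_t\le|A|$. Let $\Pi$ be the product of $d$ copies of $\Pi_t$, on disjoint state sets and with a common action set. Lemma 6 gives the size bounds.

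(a) Projections of pseudo-cubes are pseudo-cubes. By Lemma 8, a set of states supporting one has at most one state in each copy. Conversely, one nonconstant state from each copy supports a product of $d$ pairs. Both dimensions therefore equal $d$.

(b) Apply each involution of Lemma 7 to one copy, leaving the other copies fixed.

(c) A teaching set for $\pi$ meets each of its $dt$ disjoint difference sets, so $\mathrm{TD}(\pi,\Pi)\ge dt$.

For a non-clashing teacher, consider the $dt|\Pi|/2$ unordered pairs $\{\pi,\iota_j\pi\}$. The difference set of each pair contains a state assigned to one of its two policies. A state of $T(\pi)$ serves at most one pair containing $\pi$, by disjointness. Hence $\sum_\pi|T(\pi)|\ge dt|\Pi|/2$. ∎

## Appendix D. Proofs for Attacks and Demonstrations (Sections 3, 5, and 6)

### D.1 Proof of Lemma 2

Let $T$ be the set of states of a smallest teaching sample for $\pi_\dagger$, and let $\mu_{\min}=\min_{\pi\in\Pi,\,s\in S}\mu^\pi(s)>0$. At every state of $T$, lower the reward of each non-target action by
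$$\frac{\max\overline R-\min\overline R+\epsilon}{\mu_{\min}} .$$
The target's score is unchanged. Every other policy in $\Pi$ uses a penalized action, so its score falls by at least $\max\overline R-\min\overline R+\epsilon$. The attack succeeds.

Conversely, suppose an attack on the neutral MDP changes only the states in $T$. Outside $T$, neither rewards nor transitions depend on the action. Two policies that agree on $T$ therefore induce the same Markov chain and the same rewards, and have equal scores. Success requires $\pi_\dagger|_T$ to be a teaching sample. ∎

### D.2 Proof of Corollary 1

Part 1 follows from Lemma 2, Theorem 1(b), and Theorem 2.

For part 2, reward poisoning leaves $\mu^\pi$ uniform. Adding $\epsilon|S|$ to the target action's reward at each state of a teaching sample succeeds, at cost $\epsilon|S|\,\mathrm{TD}(\pi_\dagger,\Pi)$. For the class of Theorem 2, beating the rival $\iota_j\pi_\dagger$ requires
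$$\sum_{s\in\Delta(\pi_\dagger,\iota_j\pi_\dagger)}\ \sum_a|\widehat R(s,a)|\ge\epsilon|S| .$$
Summing over the disjoint difference sets shows that the cost is at least $\epsilon|S|\,dt$.

For part 3, repeatedly remove a policy that is easiest to teach in the remaining class. Let the agent prefer policies removed later. By Theorem 1(b), each target has a sample of size at most $C_d\lambda$ that excludes every more preferred policy. Penalize non-target actions at the states of this sample. The optimal policies are then exactly those extending the sample, and the agent selects the target.

Conversely, take the class of Theorem 2 with any order. The least preferred policy is selected only if it ties with none of its rivals. By the argument of D.1, this requires footprint at least $dt$.

The upper bounds also apply under a DS dimension bound, because the Natarajan dimension is no larger. The lower-bound class has both dimensions equal to $d$. ∎

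### D.3 Proof of Theorem 3

(a) Let $Q\subseteq\Pi|_Z$ be a pseudo-cube, where $D=|Z|\ge d$ is the DS dimension. Its Natarajan dimension is at most $d$. Also $\tau(Q)=D$, because a sample that omits a state is consistent with a neighbor in that direction. With $x=D/d$, Theorem 1(c) gives
$$x\le2\lambda+\log_2(2ex)\le2\lambda+\frac x2+3 .$$
Thus $x\le4\lambda+6$.

(b) We use the leave-one-out argument of Haussler et al. (1994). Put $B=2d\lambda+d\log_2(2en/d)$. For every set $U$ of at most $n$ states, fix an ordering of $\Pi|_U$ by repeatedly removing a pattern that is easiest to teach. By Theorem 1(c), each pattern has a set of at most $B$ states that distinguishes it from all later patterns.

Given the demonstrations and a test state, let $U$ consist of all these states. The agent predicts according to the last pattern of $\Pi|_U$ that is consistent with the demonstrations.

Fix $s_1,\dots,s_n$, let $U$ be their set, and let $T$ be the distinguishing set of $\pi_\dagger|_U$. Use $s_i$ as the test state and the other $n-1$ states as demonstrations. The prediction is correct whenever the demonstrations cover $T$. An error therefore requires that $s_i\in T$ and that $s_i$ occurs only once in the sequence. This holds for at most $B$ indices $i$. By exchangeability, the expected error is at most $B/n$. ∎
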